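# Mixed Equilibria of Plurality Voting Are Hard to Find: Lazy and Truth-biased Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Plurality election with three or more voters has an obvious Nash equilibrium: everyone votes for the same candidate. A slight preference for abstaining (*lazy* voters) or for honesty (*truth-biased* voters) can destroy all pure equilibria. Mixed equilibria remain, and we ask whether one can be found efficiently. We prove that, when the number of candidates is part of the input, finding a well-supported approximate mixed equilibrium is PPAD-hard. This holds for both types of voters under lexicographic, random candidate and random voter tie-breaking, with no restrictions on ballots. Under the lexicographic rule it holds for polynomially bounded utilities, inverse-polynomial error, and rankings that agree except for at most three top candidates per voter. Under the randomized rules our reduction uses exponentially large utilities and exponentially small error.

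## 1 Introduction

In a Plurality election each voter names one candidate or abstains, and a candidate with the most votes wins. With three or more voters, every unanimous ballot is a Nash equilibrium. Equilibria are therefore trivial to find, and many of them are implausible.

A common remedy is to give each voter a small bonus $\varepsilon$, either for abstaining or for voting truthfully. Elkind, Markakis, Obraztsova and Skowron [1] compare these two secondary preferences under three tie-breaking rules. Pure equilibria may fail to exist in the resulting six models. Their existence can be decided in polynomial time for lazy voters with lexicographic tie-breaking, and is NP-complete in the other five.

When there is no pure equilibrium, the prediction of such a model is a mixed equilibrium. *Can we compute one?* The results of [1] do not answer this, since a mixed equilibrium always exists. There are also reasons to expect the task to be easy. The game is within $\varepsilon$ of one with obvious equilibria, and any equilibrium will do, including one in which a few voters contest two candidates and everyone else stays out.

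We show that the task is PPAD-hard in all six models (Theorems 1 and 2). This includes the model whose pure equilibria are easy to compute.

Our reductions build an election with a front-runner and many challengers. The small probabilities with which the challengers receive an extra vote encode an equilibrium of an arbitrary bimatrix game. Most of the work goes into excluding every other equilibrium, because voters are free to coordinate on any candidates they like.

**Related Work.** Pure equilibria were studied by Desmedt and Elkind [2] for lazy voters and by Obraztsova et al. [3] for truth-biased voters. Thompson et al. [4] computed truth-biased equilibria experimentally. Mixed equilibria of two-candidate costly voting go back to Palfrey and Rosenthal [5]; see also [6, 7], and [8] for several candidates. We know of no earlier hardness result for finding a mixed equilibrium in these models.

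Elkind [9] proves PSPACE-completeness for *sequential* Plurality voting with abstention and restricted ballots. Her construction, like ours, has private candidates, guard voters, and a fallback candidate whose second vote ends the contest. Equilibrium computation is also hard in anonymous games [11, 12], but those results use freely chosen payoff tables. Here the voting rule and one number per candidate determine a voter's payoffs.

We reduce from bimatrix games [10]. Our guards play a form of the volunteer's dilemma [13], and inequality (2) below uses the standard hybrid argument, familiar from quantitative social choice [14].

## 2 Preliminaries

We use the model of [1]. There are $n$ voters and $m$ candidates. Voter $i$ has pairwise distinct integer utilities $u_i(c)$, which induce her ranking $\succ_i$. Adding a constant makes all utilities positive, so we allow negative values.

A *ballot* is a candidate or the abstention $\bot$. For a ballot vector $\mathbf b$, let $W(\mathbf b)$ be the set of candidates with the highest score. If everyone abstains, it contains all candidates. The winner is chosen from $W(\mathbf b)$ by one of three rules.

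1. The *lexicographic rule* $R^L$ takes the first candidate in a fixed order.
2. The *random candidate rule* $R^C$ takes a uniformly random candidate.
3. The *random voter rule* $R^V$ draws a voter uniformly. It takes her ballot if that lies in $W(\mathbf b)$, and her favorite member of $W(\mathbf b)$ otherwise.

Each voter has a *default* ballot $o_i$. In the lazy setting $\mathcal L$ it is $\bot$. In the truth-biased setting $\mathcal T$ it is her top candidate, and she never abstains. Her payoff is her expected utility for the winner, plus $\varepsilon$ if she casts $o_i$, where $0<\varepsilon<\min\{1/m,1/n\}$.

In a mixed profile $\sigma$ the voters randomize independently. Voter $i$ *plays* $c$ if $\sigma_i(c)>0$. The profile is a *$\delta$-equilibrium* if every ballot played is within $\delta$ of a best response.

**Definition 1.** In $(\mathcal S,R)$-MixedNE, for a setting $\mathcal S$ and a rule $R$, we are given the utilities, $\varepsilon$ and $\delta>0$ in binary, and must output a $\delta$-equilibrium.

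Rounding an exact equilibrium shows that a solution of polynomial size always exists.

We write $\mathbf b_{-i}$ for the ballots of the other voters, with $i$ treated as abstaining. Given $\mathbf b_{-i}$, the *gain* of $c$ is the change in $i$'s expected utility for the winner when she switches from $o_i$ to $c$. We say that $c$ *helps* if the gain is positive. Let $G_i(c)$ be the expected gain under $\sigma$.

**Proposition 1.** *Let $\sigma$ be a $\delta$-equilibrium, where $\delta<\varepsilon/(2V)$ and $V$ bounds all utility differences.*

1. *A ballot $c$ helps $i$ only if $c\in W(\mathbf b_{-i},c)$ and $W(\mathbf b_{-i})$ contains a candidate that $i$ ranks below $c$.*
2. *If $i$ plays $o_i$, then $G_i(a)\le\varepsilon+\delta$ for all $a$. If she plays $c\ne o_i$, then $G_i(c)\ge\varepsilon-\delta$ and $G_i(a)\le G_i(c)+\delta$ for all $a$. If, moreover, $c$ never gains more than $v$, then it helps with probability at least $\varepsilon/(2v)$.*
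3. *Suppose that $a$ never has negative gain, and gains at least $1$ more than $c\neq o_i$ whenever $c$ helps. Then $i$ does not play $c$.*

*Proof.* Under each rule, replacing an abstention by a vote for $c$ does not increase any other candidate's winning probability. In particular, $o_i$ is never worse than abstaining. This gives (1). Part (2) restates the equilibrium condition. In (3), playing $c$ would imply $G_i(a)\ge G_i(c)+\varepsilon/(2V)$, contradicting (2). ∎

We use parts (1) and (2) without further reference.

**Definition 2.** In SymNash we are given $D\ge d$ in unary and a matrix $A\in\{0,\dots,D\}^{d\times d}$. We must find a probability vector $y$ such that $y_k>0$ implies $(Ay)_k\ge\max_l(Ay)_l-1$.

Chen, Deng and Teng [10] prove that it is PPAD-hard to find a $1/k$-approximate Nash equilibrium of a $k\times k$ bimatrix game $(X,Y)$ with payoffs in $[0,1]$. The usual symmetrization transfers this to SymNash. Let $J$ be the all-ones matrix, and obtain $A$ by rounding down

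$$\frac D2\begin{pmatrix}0&J+X\\ J+Y^{\top}&0\end{pmatrix}.$$

For $D>16k$, each half of a solution has mass at least $1/4$. The normalized halves then form a $16/D$-approximate equilibrium of $(X,Y)$.

**Parameters.** Both reductions use $\varepsilon=1/(m+n)$. We write $a\ll b$ to mean that the integer $b$ is chosen to exceed a sufficiently high fixed power of $a$, and to be divisible as needed to make the utilities integers. Norms are $\ell_1$ norms.

## 3 Lexicographic Tie-breaking

**Theorem 1.** *$(\mathcal L,R^L)$-MixedNE and $(\mathcal T,R^L)$-MixedNE are PPAD-hard. This holds even if the utilities and $1/\delta$ are polynomial in $m+n$, and each ranking is obtained from the tie-breaking order by moving at most three candidates to the top.*

**An entry system.** Suppose that one extra vote can elect a challenger. A voter who backs challenger $p$ is discouraged by votes for earlier challengers, since these beat $p$. She is encouraged by votes for later challengers whom she dislikes, since $p$ displaces them. We first show that these two effects can express SymNash.

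Take $N=3d+2$ positions $1,\dots,N$, named in increasing order

$$e_1,f_1,\ \dots,\ e_d,f_d,\ r,\ f'_1,\dots,f'_d,\ N.$$

Positions $f_k$ and $f'_k$ share an *owner*, and every other position has an owner of its own. Owner $i$ has a nondecreasing *aversion* $h_i$, where $[\cdot]$ denotes an indicator.

| Owner of | $h_i(q)$ |
|---|---|
| $e_k$ | $\alpha\big(3[q>r]+\sum_l \frac{A_{kl}}{D}[q>f'_l]\big)$ |
| $f_k,f'_k$ | $\alpha[q>f_k]$ |
| $r$ | $\alpha\big([q>r]+\sum_l[q>f'_l]\big)$ |
| $N$ | $0$ |

For $x\in\mathbb R_{\ge0}^N$ and a position $p$ with owner $i$, put

$$\phi_p(x)=\theta_p-\sum_{q<p}x_q+\sum_{q>p}h_i(q)\,x_q,$$

where both sums omit the positions owned by $i$. Let $\bar x$ be $0$ at each $e_k$, $3$ at each $f_k$, and $1$ elsewhere. Its total is $S=4d+2$. Choose the integers $\theta_p$ so that $\phi_p(\bar x)$ is $1$ at each $e_k$ and $0$ elsewhere.

**Lemma 1.** *Let $D\ll\alpha$. Suppose that $\big|\|x\|-S\big|\le1/\alpha$, and that $\phi_p(x)\ge\max_q\phi_q(x)-1/\alpha$ whenever $x_p>0$. Then $(x_{e_1},\dots,x_{e_d})$ is nonzero, and its normalization solves SymNash.*

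**The election.** Choose

$$Dmn/\varepsilon\ll\alpha\ll1/\mu\ll U\ll1/\delta,\qquad H=\frac{U}{2\mu S}.$$

In tie-breaking order, the candidates are two *anchors* $w,w'$, the *challengers* $1,\dots,N+1$, and, in $\mathcal T$ only, some *dummies*, numbered from $N+2$. The voters have the following base utilities.

- Each **owner** $i$ gives $0$ to the anchors, $U(1+\mu\theta_p)$ to each position $p$ she owns, and $-Uh_i(q)$ to every other candidate $q$.
- The **guard** owns challenger $N+1$ and gives it $U/2$. She gives $0$ to the anchors and $-H$ to the rest.
- The **watcher** gives $-H^2$ to challenger $N+1$ and the dummies, and $0$ to the rest.
- In $\mathcal T$ only, each anchor and each challenger has one **supporter**. Supporters give $0$ to the anchors and $-\alpha$ to the rest.

From each base utility, subtract the candidate's rank in the tie-breaking order.

In $\mathcal T$ every non-supporter has a private dummy. Each voter's utility for her dummy, or for the candidate she supports, is then reset to one more than her largest other utility. Thus $n=m$ in $\mathcal T$.

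A voter *enters* if she votes for a challenger she owns. She *blocks* if she casts a non-default vote for an anchor. Fix a $\delta$-equilibrium $\sigma$.

**Lemma 2.** *Every non-default ballot that is played is an entry or a block.*

**Lemma 3.** *For $p\le N$, let $\xi_p$ be the probability that $p$ is entered. Then $x=\xi/\mu$ satisfies the hypotheses of Lemma 1.*

The idea behind Lemma 3 is that the watcher forces the guard to randomize between blocking and entering. The guard's indifference then fixes $\|\xi\|$.

The lemmas are proved in Appendix A. All parameters are polynomial in $D$, so Theorem 1 follows.

## 4 Randomized Tie-breaking

**Theorem 2.** *For $\mathcal S\in\{\mathcal L,\mathcal T\}$ and $R\in\{R^C,R^V\}$, the problem $(\mathcal S,R)$-MixedNE, with utilities and $\delta$ in binary, is PPAD-hard.*

Here we can write $A$ directly into the utilities. However, the owners then disagree arbitrarily about the challengers, and we must stop them from starting a contest of their own.

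**The election.** The *real* candidates are the front-runner $0$ and the *challengers* $1,\dots,d$. They are followed by the *dummies*. Put $B=0$ in $\mathcal L$ and $B=2$ in $\mathcal T$.

- Challenger $p$ has an **owner**, with $u(p)=U$, $u(0)=0$, and
$$u(q)=-U-\alpha(A_{pq}-A_{qq})-q\quad\text{for challengers }q\ne p.$$
- There are two **referees**, both with $u(0)=0$. For challengers $q$, one has $u(q)=q$ and the other has $u(q)=d+1-q$.
- Each challenger has $B$ **supporters**, and candidate $0$ has $B+1$. A supporter has $u(t)=-t$ for every real $t$ that she does not support. In $\mathcal T$ she gives $1$ to the candidate she supports. In $\mathcal L$ the only supporter, called $s$, has $u(0)=H$.
- There are $(d+1)(3d+5)+2$ **guards**, with $u(t)=\Lambda^{d+1-t}$ for real $t$.

Every guard has a private dummy, and in $\mathcal T$ so does every owner and referee. A voter values her own dummy at one more than her largest other utility. Otherwise the $k$-th dummy is worth $-2U-k$ to an owner and $-\alpha-k$ to anyone else. With $Q=(19n^2)^{d+1}$, choose

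$$Dmn/\varepsilon\ll\alpha\ll U,\qquad QU\ll\Lambda,\qquad \Lambda^{d+1}\ll H\ll1/\delta,\qquad \zeta=\Lambda^{-1/2}.$$

The utilities and $\delta$ have polynomially many bits.

Fix a $\delta$-equilibrium $\sigma$. A guard $g$ is *idle* if $G_g(t)\le3$ for every real $t$. In particular, a guard who plays her default is idle. A ballot vector is *exceptional* if the setting is $\mathcal L$, $\sigma_s(0)<1$, and some guard votes for her dummy.

**Lemma 4.**

1. *No voter plays a dummy other than her own.*
2. *The ballot vector is exceptional with probability at most $\zeta$.*
3. *In $\mathcal L$, suppose that $\sigma_s(0)=1$ and guard $g$ plays her dummy. Then $g$ is idle, and with probability at least $\varepsilon/3$ no score in $\mathbf b_{-g}$ exceeds $1$.*

The next lemma shows that close contests create profitable votes for guards. For a guard $g$ and a real $t$, let $\beta^g_t$ be the probability that, in $\mathbf b_{-g}$, candidate $t$ is at most one vote behind and some candidate whom $g$ ranks below $t$ has the highest score.

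**Lemma 5.** *If $F\ge0$ and $G_g(t)\le F$ for every real $t$, then $u_g(t)\,\beta^g_t\le QF$ for every real $t$.*

An induction from the last challenger to the first now excludes all unwanted contests.

**Lemma 6.** *No guard plays a challenger. For every other voter $j$ and every challenger $c\ne o_j$, we have $\sigma_j(c)\le\zeta$.*

**Lemma 7.** *Let $\xi_p$ be the probability that the owner of $p$ votes for $p$. Then $\xi\ne0$, and $\xi/\|\xi\|$ solves SymNash.*

The lemmas are proved in Appendix B. Theorem 2 follows from Lemma 7.

## 5 Comparison

**With and without secondary preferences.** For $n\ge3$, any unanimous ballot is an $\varepsilon$-equilibrium in all six models, and it is exact if the bonus is removed. The hardness is therefore caused by the secondary preferences. The reductions also work for any smaller $\varepsilon>0$, with the other parameters chosen accordingly.

**Tie-breaking rules.** For lazy voters, the rule determines whether the existence of a pure equilibrium is easy to decide [1]. Tie-breaking also separates easy from PPAD-hard cases in multiplayer Blotto games [15]. For mixed equilibria of Plurality voting, none of the three rules avoids hardness.

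**Strategies and outcomes.** In our instances the front-runner wins with probability close to $1$ in every equilibrium. The hard task is to find the behavior that sustains this outcome. We do not claim that the winner is hard to predict.

## 6 Conclusions and Future Work

The table places our results beside those of [1].

| Model | Pure equilibrium existence [1] | MixedNE |
|---|---|---|
| $(\mathcal L,R^L)$ | P | PPAD-hard (Thm. 1) |
| $(\mathcal T,R^L)$ | NP-complete | PPAD-hard (Thm. 1) |
| $(\mathcal L,R^C)$, $(\mathcal L,R^V)$ | NP-complete | PPAD-hard (Thm. 2) |
| $(\mathcal T,R^C)$, $(\mathcal T,R^V)$ | NP-complete | PPAD-hard (Thm. 2) |

We leave open whether Theorem 2 holds with polynomial utilities and inverse-polynomial error, and what happens with a fixed number of candidates. We have also not shown membership in PPAD. The usual argument would require an efficient way to evaluate winning probabilities.

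## A Proofs Omitted from Section 3

### Proof of Lemma 1

We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an error of $\mathrm{poly}(D)/\alpha$. Put $\Delta_p=\sum_{q>p}(x_q-\bar x_q)$, so that $\Delta_0\approx0$ and $\Delta_p=\Delta_{p-1}+\bar x_p-x_p$. With $\psi_p=\phi_p(x)+\Delta_0$ and $z_k=3-x_{f_k}$, the definitions give

$$
\begin{aligned}
\psi_{e_k}&=1+\Delta_{e_k-1}+\alpha\Big(3\Delta_r+\sum_l\tfrac{A_{kl}}D\Delta_{f'_l}\Big),\\
\psi_{f_k}&=\Delta_{f_k-1}+\alpha\big(\Delta_{f_k}-x_{f'_k}+1\big),\\
\psi_r&=\Delta_{r-1}+\alpha\Big(\Delta_r+\sum_l\Delta_{f'_l}\Big),\\
\psi_{f'_k}&=\Delta_{f'_k-1}-z_k+\alpha\big(\Delta_{f'_k}\big),\\
\psi_N&=\Delta_{N-1}.
\end{aligned}
$$

Let $\lambda=\max_p\psi_p$. Then $\lambda\ge\psi_N\ge-1$. The last $p$ with $x_p>0$ has $\phi_p(x)\le\theta_p\le S+1$, so $\lambda\le S+2$. Dividing by $\alpha$ shows that *each expression in parentheses is $\lesssim0$, and is $\approx0$ if its position has positive mass.* In particular, $\Delta_{f'_l}\lesssim0$ for all $l$.

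*The late positions.* We claim that $\Delta_r\gtrsim0$. Let $p\le r$ be the last position with $x_p>0$, or $p=0$ if there is none. If $p$ is $r$ or some $e_k$, the claim follows because its parenthesis is $\approx0$. Otherwise $\Delta_p\gtrsim-1$ and $\Delta_r\ge\Delta_p+1$.

Now take $l=1,\dots,d$ in turn. If $x_{f'_l}=0$, then $\Delta_{f'_l}\gtrsim1$, which is impossible. Hence $x_{f'_l}>0$ and $\Delta_{f'_l}\approx0$. The parenthesis of $\psi_r$ now gives $\Delta_r\approx0$. Thus $x_{f'_l}\approx1$ and $x_N\approx1$. It follows that $\lambda\approx\psi_N\approx0$, and therefore $\alpha\Delta_{f'_l}\approx z_l$.

*The early positions.* We now have $\Delta_{f_k}\lesssim0$, with $\Delta_{f_k}\approx0$ if $x_{f_k}>0$. In particular, $\Delta_{e_k-1}\lesssim0$. The identity

$$\Delta_{f_k}=\Delta_{e_k-1}-x_{e_k}+z_k$$

shows that $z_k\gtrsim0$ when $x_{f_k}>0$, and otherwise $z_k=3$. From $\psi_r\lesssim0$ and $\Delta_{r-1}\gtrsim-1$ we get $\alpha\Delta_r\lesssim1-\sum_lz_l$. Hence $\psi_{e_k}\lesssim4-2\sum_lz_l$.

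Suppose that $x_{f_l}=0$ for some $l$. Then every $\psi_{e_k}\lesssim-2$, so every $x_{e_k}=0$. The first such $l$ then has $\Delta_{f_l}\approx3$, a contradiction.

So $\Delta_{f_k}\approx0$ for all $k$. Therefore $y_k:=x_{e_k}\approx z_k$ and $x_r\approx1$, which gives $\alpha\Delta_r\approx-\|y\|$. Consequently

$$\psi_{e_k}\approx1-3\|y\|+(Ay)_k/D.$$

Since $\psi_{e_k}\lesssim0$, we have $\|y\|\ge1/4$. If $y_k>0$, then $\psi_{e_k}\approx\lambda$, so $(Ay)_k\gtrsim\max_l(Ay)_l$. Thus $y/\|y\|$ solves SymNash. ∎

### Proof of Lemma 2

In this proof put $B=0$ in $\mathcal L$ and $B=1$ in $\mathcal T$. A candidate other than $w$ needs at least $B+1$ votes to win. In $\mathcal T$ this is because $n=m$: if no candidate has two votes, then all have one.

Suppose the lemma fails. Let $c$ be the last non-anchor that is played as a non-default ballot by a voter $i$ who does not own it. Fix $\mathbf b_{-i}$ for which $c$ helps, and let $z$ be the winner of $(\mathbf b_{-i},o_i)$.

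Candidate $z$ is not $i$'s top candidate, so $z$ also wins in $\mathbf b_{-i}$, and $c\succ_i z$. Thus $z$ comes after $c$. Dummies after $c$ have at most one vote, so neither $z$ nor $c$ is a dummy. By the choice of $c$, candidate $z$ has exactly $B+1$ votes.

Each candidate before $z$ has at most $B$ votes. By the choice of $c$, their supporters all vote for candidates before $z$. Hence *every candidate before $z$ has exactly $B$ votes.*

Suppose that $i$ is not a supporter. Let $a$ be her favorite among $w$ and the challengers before $c$ that she owns. Whenever $c$ helps, voting for $a$ elects $a$, and $a\succ_i c$. Any candidate she prefers to $a$ is her dummy or a challenger after $c$ that she owns. Such a candidate has at most $B$ votes when she casts $o_i$, so it does not win. Hence $a$ never has negative gain, contradicting Proposition 1(3).

Suppose that $i$ is a supporter. Then $c$ gains at most $m$, so it helps with probability at least $\varepsilon/(2m)$. Let $a$ be an anchor other than her top candidate. Whenever $c$ helps, voting for $a$ elects $a$ and is better by at least $\alpha-m$. In all other cases, each of the two ballots either elects its candidate or leaves the winner of $\mathbf b_{-i}$ in place, so $a$ is worse by at most $2m$. Thus

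$$G_i(a)-G_i(c)\ge(\alpha-m)\frac{\varepsilon}{2m}-2m>\delta,$$

a contradiction. ∎

### Proof of Lemma 3

Call a ballot vector *open* if both anchors have the scores they receive under the default ballots. By Lemma 2, an anchor wins if the vector is not open. In an open vector the first entered challenger wins, or $w$ if there is none.

Let $\gamma$ be the probability that $\mathbf b$ is open. For a non-supporter $i$, let $\gamma_i$ be the probability that $(\mathbf b_{-i},o_i)$ is open, and let $q_i$ be the probability that she does not block. Then $\gamma=q_i\gamma_i$.

*Step 1: $\gamma\ge1/(\alpha^4U)$.* Suppose that nobody enters. Then no challenger wins, so nobody blocks with $w'$. Then $w'$ never wins, so nobody blocks with $w$. Everyone therefore casts the default, and an owner profits by entering. This contradiction shows that some challenger is entered.

Let $j$ own the first challenger that is entered with positive probability. Entering gains at most $\alpha^2U$, so $\gamma_j\ge\varepsilon/(2\alpha^2U)$. There are two cases.

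- Nobody blocks with $w'$. Then blocking helps $j$ only when $(\mathbf b_{-j},o_j)$ is open. In that case entering elects her challenger and is better by at least $U/3$. Hence $q_j=1$.
- Somebody blocks with $w'$. Proposition 1(3) with $a=w$ shows that she is a supporter. Her vote helps with probability at least $\varepsilon/(4\alpha)$, and it helps only if $j$ does not block. Hence $q_j\ge\varepsilon/(4\alpha)$.

The bound on $\gamma$ follows in both cases.

*Step 2: entries are rare.* Conditional on $\mathbf b$ being open, the non-supporters' ballots remain independent. Let $\eta_p$ be the conditional probability that $p$ is entered, which is at least the unconditional probability. Put $\eta=\sum_{p\le N}\eta_p$.

Since $\gamma>0$, the guard $g$ plays her default or enters. Therefore

$$\gamma_gH(1-e^{-\eta})\le G_g(w)\le\gamma_gU/2+1,$$

and Step 1 gives $\eta\le\alpha^5\mu$. The watcher plays her default, so $\gamma(1-\eta)\eta_{N+1}H^2\le1$. This gives $\eta_{N+1}\le\mu^2$.

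A supporter's expected gain from blocking with $w'$ is now at most $2\alpha(\eta+\eta_{N+1})<\varepsilon/2$. So nobody blocks with $w'$, and $w'$ never wins. The same bound then shows that no supporter blocks with $w$.

An owner $i$ of a position $p\le N$ gains at least $\gamma_iU/2$ by entering, and at most $\gamma_i\alpha^2U(\eta+\eta_{N+1})$ by blocking. So she does not block. Hence $\gamma_i=\gamma$, $\eta_p=\xi_p$, and she plays her default.

*Step 3: the owners' incentives.* Suppose that owner $i$ enters $p$ in an open vector. Up to an error of $m$, her gain is:

- $U(1+\mu\theta_p)$ if nobody else enters;
- $0$ if the first other entry precedes $p$;
- $U(1+\mu\theta_p+h_i(q))$ if the first other entry is $q>p$.

Multiple entries and the entry of $N+1$ have conditional probability at most $\mathrm{poly}(\alpha)\mu^2$. With $x=\xi/\mu$, this yields

$$G_i(p)=\gamma U\Big(1+\mu\phi_p(x)\pm\frac{\mu}{4\alpha}\Big).\tag{1}$$

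Every $G_i(p)$ is at most $\varepsilon+\delta$, and it is at least $\varepsilon-\delta$ if $x_p>0$. This gives the second hypothesis of Lemma 1. It also gives $\gamma\le1.1\,\varepsilon/U$.

*Step 4: the total mass.* Suppose that the guard never enters. Then the watcher's expected gain from blocking is at most $m\eta<\varepsilon/2$, so she does not block, and $\gamma_g=1$. The guard then plays her default although entering gains at least $U/3$, a contradiction.

So the guard enters, and hence $\gamma_g\ge2(\varepsilon-\delta)/U>\gamma$. Thus $q_g<1$, and she also blocks. The expected gains of these two ballots differ by at most $\delta$. Up to relative error $O(\eta+m/U)$, they are $\gamma_gU/2$ and $\gamma_gH\eta$. Since $U/(2H)=\mu S$, we obtain $|\eta/\mu-S|\le1/\alpha$. ∎

## B Proofs Omitted from Section 4

We begin with three observations. The *margin* $M_t$ of a candidate $t$ is its score minus the highest other score.

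First, suppose that $M_t\in\{-1,0\}$ in $\mathbf b_{-i}$. Then a vote for $t$ raises its winning probability by at least $1/n$. This uses $n\ge m$ and the fact that the voters do not all have the same top candidate.

Second, for the margin in $\mathbf b_{-i}$,

$$\Pr[M_t\ge-1]\cdot\Pr[M_t\le0]\le n\Pr\big[M_t\in\{-1,0\}\big].\tag{2}$$

To see this, draw two independent copies of $\mathbf b_{-i}$ and turn the first into the second one voter at a time. Each of the $n$ vectors obtained has the original distribution, and each step changes $M_t$ by at most $2$. A path from $M_t\ge-1$ to $M_t\le0$ must therefore meet $\{-1,0\}$.

Third, consider $\mathcal T$ once Lemma 4(1) is known. The supporters then cast $B(d+1)+1$ votes for real candidates. If no score in $\mathbf b_{-i}$ exceeds $B$, then $i$ is a supporter and her default elects her top candidate. So *a ballot helps only if the highest score in $\mathbf b_{-i}$ is at least $B+1$.* Also, a vote for one's dummy has no effect on the outcome.

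### Proof of Lemma 4

(1) Let $c$ be the last dummy played by a voter $i$ to whom it does not belong. It helps only if a later dummy is in $W(\mathbf b_{-i})$, in which case no score exceeds $1$. In $\mathcal T$ this is impossible, since $n-1>m$.

In $\mathcal L$, call the real candidates and $i$'s own dummy *good*. She prefers each good candidate to each other candidate by at least $\alpha/2$, and her utilities for the other candidates differ by at most $m$.

If $W(\mathbf b_{-i})$ contains a good candidate and her vote for $c$ has any effect, the good candidates lose probability at least $1/n^2$. Then $c$ does not help. So whenever $c$ helps, $W(\mathbf b_{-i})$ has no good member and no score exceeds $1$. Her top candidate then gains at least $\alpha/(2n)>m+1$, while $c$ gains at most $m$. This contradicts Proposition 1(3).

(2) Suppose that $\sigma_s(0)<1$. Let $\rho$ be the probability that $M_0\in\{-1,0\}$ in $\mathbf b_{-s}$. No ballot other than $0$ gains $s$ more than $\alpha+m$. Hence $\rho H/n\le G_s(0)\le2\alpha$, that is,

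$$\rho\le2\alpha n/H.\tag{3}$$

If a guard plays her dummy, it helps with probability at least $\varepsilon/(4\Lambda^{d+1})$. When she casts it and it helps, $M_0\in\{-1,0\}$ in $\mathbf b_{-s}$. So she casts it with probability at most $4\Lambda^{d+1}\rho/\varepsilon\le\zeta/n$.

(3) Let $E$ be the event that no score in $\mathbf b_{-g}$ exceeds $1$. Outside $E$, her dummy gains nothing and candidate $0$ has nonnegative gain. On $E$, a vote for $0$ elects $0$; call its gain $\ell\ge0$. Her dummy then gains at most $(\ell+1)/2$ under $R^C$, and $1/n$ under $R^V$. Hence

$$G_g(\text{dummy})\le G_g(0)/2+\Pr[E].$$

As $G_g(0)\le G_g(\text{dummy})+\delta$, we get $\varepsilon-\delta\le G_g(\text{dummy})\le2\Pr[E]+\delta$. Both claims follow. ∎

### Proof of Lemma 5

All events refer to $\mathbf b_{-g}$. Write $u=u_g$ and $\rho_t=\Pr[M_t\in\{-1,0\}]$. The guard's dummy is in $W$ only if all other voters abstain, and then $0\in W$ as well.

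A vote for $t$ has no effect unless $M_t\in\{-1,0\}$. In that case it gains at least $u(t)/(2n)-1\ge u(t)/(3n)$, provided that no real $t'<t$ is in $W$. If some are, it loses at most $2u(t')$ for the first of them. Hence

$$F\ge\frac{u(t)\rho_t}{3n}-3\sum_{t'<t}u(t')\Pr[t'\in W].$$

Let $t^*$ be the real candidate that is the sole winner with probability above $1/2$, or $t^*=d$ if there is none. For $t'<t^*$, inequality (2) gives $\Pr[t'\in W]\le2n\rho_{t'}$. So for $t\le t^*$,

$$u(t)\rho_t\le3nF+18n^2\sum_{t'<t}u(t')\rho_{t'}.$$

By induction, $u(t)\rho_t\le3nF(19n^2)^t$. Since $\beta^g_t\le\rho_t$, this settles all $t\le t^*$.

For $t>t^*$, inequality (2) gives $\beta^g_t\le\Pr[M_{t^*}\le0]\le2n\rho_{t^*}$. The bound follows because $u(t)\le u(t^*)$. ∎

### Proof of Lemma 6

We prove the statement for $c=d,d-1,\dots,1$. Call a non-default vote for a challenger after $c$ *late*. Let $\tau$ be the sum of the probabilities of all late votes. By induction, $\tau\le nd\zeta$ and no guard casts a late vote.

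A non-guard gains at most $4U$ from a vote for a challenger. Hence, if a non-guard $j$ plays a challenger $z\ne o_j$, the following event has probability at least $\varepsilon/(8U)-\tau-\zeta\ge\varepsilon/(16U)$:

> $E_{j,z}$: the ballot $z$ helps $j$, and $\mathbf b_{-j}$ is not exceptional and contains no late vote.

*No guard plays $c$.* Suppose that guard $g$ does. Then $F=2G_g(c)>0$ bounds all her expected gains. The ballot $c$ helps her only if a late vote is cast or, in $\mathcal L$, no score in $\mathbf b_{-g}$ exceeds $1$ and $W(\mathbf b_{-g})$ contains a candidate she ranks below $c$. Thus $F\le4u_g(c)(\tau+\beta_0^g)$.

Lemma 5 gives $u_g(c)\beta^g_0\le QF/\Lambda$, so $F\le8u_g(c)\tau$. In particular, $\tau>0$. Applying Lemma 5 again,

$$\beta^g_t\le8Q\tau/\Lambda\qquad\text{for all }t<c.\tag{4}$$

Choose a late vote, by $j$ for $z$, with $\sigma_j(z)\ge\tau/(nd)$. Suppose that $E_{j,z}$ occurs and $j$ votes for $z$. Then $z$ has the highest score, which is at most $B+1$. This remains true in $\mathbf b_{-g}$. We claim that some real $t<c$ is at most one vote behind in $\mathbf b_{-g}$.

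In $\mathcal L$ we can take $t=0$. In $\mathcal T$, voter $j$ is not a supporter, since $z$ helps a supporter only if a still later challenger has a non-default vote. So the real candidates have at least $B(d+1)+2$ votes in $\mathbf b_{-g}$. Among $c,\dots,d$, only $c$ and $z$ can exceed $B$, each by at most one. Hence some $t<c$ has at least $B$ votes.

It follows that $\sum_{t<c}\beta^g_t\ge\tau\varepsilon/(16ndU)$, contradicting (4).

*Other votes for $c$ are rare.* Let a non-guard $j$ play $c\ne o_j$. On $E_{j,c}$, the set $W(\mathbf b_{-j})$ contains a candidate other than $c$. We claim that it contains a real $t<c$.

In $\mathcal T$ this holds because later challengers and dummies have at most $B$ votes. In $\mathcal L$, suppose that one of these is in $W(\mathbf b_{-j})$. Then either nobody has voted, or a dummy has the highest score with one vote. In the latter case $s$ votes for $0$, because the vector is not exceptional. Either way, $0\in W(\mathbf b_{-j})$.

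So in $(\mathbf b_{-j},c)$, candidate $c$ has the highest score and some $t<c$ is at most one vote behind. No guard votes for $c$, so no score exceeds $3d+5$, which bounds the number of non-guards. Some guard therefore does not vote for a real candidate. She casts her default or her dummy, so she is idle by Lemma 4. By Lemma 5,

$$\sigma_j(c)\,\frac{\varepsilon}{16U}\le\sum_{g\text{ idle}}\ \sum_{t<c}\beta^g_t\le\frac{3Qnd}{\Lambda}.$$

Hence $\sigma_j(c)\le\zeta$. ∎

### Proof of Lemma 7

*Step 1: in $\mathcal L$, $\sigma_s(0)=1$.* Suppose not. By Lemmas 4 and 6, with probability at least $1/2$ no candidate other than $0$ receives a vote. By (2) and (3), candidate $0$ is then the sole winner of $\mathbf b_{-s}$ except with probability at most $4\alpha n^2/H$. It follows that $s$ plays only $0$ and $\bot$.

Suppose that $j\ne s$ plays a candidate $c\neq0$. This ballot helps with probability at least $\varepsilon/(4\Lambda^{d+1})$. When it is cast and helps, $0$ is not the sole winner of $\mathbf b_{-s}$. Thus the total probability of votes for candidates other than $0$ is at most $H^{-1/2}$.

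If $j\ne s$ plays $0$, then all other voters must abstain with probability at least $\varepsilon/(8\Lambda^{d+1})$. In that event her top candidate, which is not $0$, is a better ballot by at least $1$. It is no worse when all other votes go to $0$. The remaining cases cost at most $2\Lambda^{d+1}H^{-1/2}$ in expectation. So her top candidate is better by more than $\delta$.

Hence only $s$ votes for $0$. This contradicts $0$ being the sole winner of $\mathbf b_{-s}$ with high probability. From now on we count the vote of $s$ for $0$ as a default vote.

*Step 2: in $\mathcal L$, votes for dummies are rare.* Suppose that guard $g$ votes for her dummy and no score in $\mathbf b_{-g}$ exceeds $1$. Then some other guard $g'$ does not vote for a real candidate, and is idle. Lemmas 4(3) and 5 give

$$\sigma_g(\text{dummy})\cdot\frac{\varepsilon}{3}\le\sum_{g'\text{ idle}}\beta_0^{g'}\le\frac{3Qn}{\Lambda}.$$

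So $\sigma_g(\text{dummy})\le\zeta$. In both settings, then, the probability that some candidate other than $0$ receives a non-default vote is at most $nm\zeta$.

*Step 3: only owners and guards deviate.* Consider a non-default vote by a non-guard for $0$, or for a candidate she ranks below $0$. It helps only if some candidate other than $0$ has received a non-default vote, so it is not played. Thus supporters cast their defaults, and each owner plays her default and possibly her own challenger.

Let $\gamma$ be the probability that no guard votes for $0$. An owner's expected gain from her challenger is at least $(\gamma-nm\zeta)U/n$, so $\gamma\le2n/U$. A referee's expected gain from any ballot is therefore at most $2\alpha(\gamma+nm\zeta)<\varepsilon/2$. So the referees cast their defaults.

*Step 4: $\|\xi\|\ge\varepsilon/(4\Lambda^{d+1})$.* Suppose not. Then a guard plays $0$ only if the setting is $\mathcal L$ and some other guard plays her dummy. Since $\gamma<1$, we are in $\mathcal L$ and some guard $g$ plays her dummy. By Lemma 4(3), with probability at least $\varepsilon/3$ no other guard votes for $0$.

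If $g$ does not play $0$, then $\gamma\ge\varepsilon/3$. If she does, a second guard plays her dummy. Lemma 4(3) for that guard shows that $g$ avoids $0$ with probability at least $\varepsilon/3$. In both cases $\gamma\ge\varepsilon^2/9$, contradicting $\gamma\le2n/U$.

In particular, some owner plays her challenger, so $\gamma\ge\varepsilon/(8U)$.

*Step 5: the owners' incentives.* The owner of $p$ gains nothing from $p$ if a guard votes for $0$, so condition on no guard doing so. In $\mathcal L$, the conditional probability that a dummy receives a vote is at most $n\zeta/\gamma$. In $\mathcal T$, dummies have no effect.

If no other owner votes for her challenger, the expected gain is a number $\Gamma$ that does not depend on $p$. If exactly one does, say the owner of $q$, write $-h$ for the utility of $q$ to the owner of $p$. When no dummy is tied for the lead, the gains are as follows.

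| Rule | No other owner | The owner of $q$ |
|---|---|---|
| $R^C$ | $U/2$ | $U/3+h/6$ |
| $R^V$ | $(B+3)U/n$ | $\big((B+2)U+h\big)/n$ |

For the second row, a tied challenger is chosen by its owner and its $B$ supporters. Both referees choose it if it is the only tied challenger, and they split if there are two. Everyone else chooses $0$.

In each row the difference is $\kappa(h-U)$, with $\kappa=1/6$ or $\kappa=1/n$. Moreover, $h-U=\alpha(A_{pq}-A_{qq})+q$. Cases with two other owners, or with another owner and a dummy, contribute at most $\mathrm{poly}(U)\,\zeta\|\xi\|\le\|\xi\|$. The owner's expected gain $G(p)$ therefore satisfies

$$\frac{G(p)}\gamma=\Gamma+\kappa\alpha\Big((A\xi)_p-\sum_qA_{qq}\xi_q\Big)\pm(d+1)\|\xi\|.$$

Every $G(p')$ is at most $\varepsilon+\delta$, and $G(p)\ge\varepsilon-\delta$ if $\xi_p>0$. For such $p$ and every $p'$,

$$(A\xi)_{p'}-(A\xi)_p\le\frac{2(d+1)\|\xi\|+2\delta/\gamma}{\kappa\alpha}\le\|\xi\|,$$

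where the last inequality uses the bounds from Step 4. So $\xi/\|\xi\|$ solves SymNash. ∎
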